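# Integrality of the partition relaxation for the (1,2)-survivable network design problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The (1,2)-survivable network design problem asks for a cheapest connected spanning subgraph in which any two nodes of type 2 are joined by two edge-disjoint paths. Kerivin and Mahjoub asked in which graphs the trivial, cut and partition inequalities describe the associated polytope. We show that a connected graph has this property for every assignment of types 1 and 2 if and only if it contains no subdivision of $K_4$ or of one further graph on five nodes. For a fixed assignment, two excluded minors characterize the connected instances that have the property for every number of parallel copies of their edges. Both results follow from an exact criterion, testable in polynomial time, for instances having no $K_4$ minor with at least three nodes of type 2. For unrestricted instances, the recognition problem is coNP-complete.

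*Keywords:* Survivable network; Partition inequalities; Integral polytope; Excluded minor

## 1. Introduction

Let $G=(V,E)$ be a graph with edge costs, in which every node $v$ has a connectivity type $r(v)\in\{1,2\}$. The *(1,2)-survivable network design problem* consists of choosing a cheapest set of edges that contains $\min\{r(s),r(t)\}$ edge-disjoint paths between any two nodes $s,t$. Nodes of type 1 are called *ordinary* and nodes of type 2 *special*. The problem models a telecommunication network in which all offices must be connected and the important ones must survive a link failure.

Grötschel et al. [12] introduced the partition inequalities for this problem, and Kerivin and Mahjoub [13] separated them in polynomial time. The problem is therefore polynomially solvable whenever these inequalities, with the trivial and cut inequalities, describe its polytope. We call such an instance *exact*. Kerivin and Mahjoub concluded by asking for a characterization of the graphs in which this happens.

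Several cases are known. Fulkerson's description of the spanning tree dominant [11] gives exactness when all nodes are ordinary. When all nodes are special, Mahjoub [15] proved exactness for series-parallel graphs, and Fonlupt and Mahjoub [7] characterized it through critical extreme points. Related descriptions on series-parallel graphs were obtained by Baïou and Mahjoub [1] for types 0 and 2, and by Kerivin and Mahjoub [14] for even types. The closest work is that of Didi Biha et al. [3]. For mixed types 1 and 2, they gave sufficient conditions that cover a subclass of the series-parallel graphs, including the outerplanar ones, and they found a further class of facets.

In this paper we give necessary and sufficient conditions. Let $\Theta$ be the graph on nodes $u,w,t_1,t_2,t_3$ in which each $t_i$ is joined to $u$ by two edges and to $w$ by one. For a connected graph we prove the following.

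- It is exact for all types if and only if it contains no subdivision of $K_4$ or $\Theta$ (Theorem 5.2).
- For given types, it is exact for all edge multiplicities if and only if it avoids two minors with marked special nodes, one on $K_4$ and one on $K_{2,3}$ (Theorem 5.3).
- For given types and multiplicities, if the first of these minors is absent, exactness is equivalent to the absence of a certain two-node cutset, and can be tested in polynomial time (Theorems 5.1 and 5.4). This settles, in particular, every series-parallel instance.

Without the restriction in the last statement, testing exactness is coNP-complete. This is a short consequence of a theorem of Ding et al. [5]. The excluded minor theorems are in the spirit of the theorem of Fonlupt and Naddef [8] on the graphical traveling salesman polyhedron. We claim no novelty for the small non-exact examples themselves; the main work is to show that nothing else can go wrong.

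Section 2 collects properties of the partition inequalities. Section 3 describes the obstructions. Section 4 develops a rounding procedure for two-terminal networks, and Section 5 derives the characterizations.

## 2. Partition inequalities

Graphs are loopless and may have parallel edges. Let $R$ be the set of special nodes. We write $[\mathcal A]$ for 1 if the statement $\mathcal A$ holds and 0 otherwise. For $S\subseteq V$, let $\delta(S)$ be the cut induced by $S$, and put $d_F(S)=|F\cap\delta(S)|$ for $F\subseteq E$. For a partition $\pi$ of $V$, let $\delta(\pi)$ be the set of edges between different classes and $\pi(v)$ the class of $v$. A partition *splits* $R$ if at least two of its classes meet $R$.

Two nodes are *linked* in a graph if they are equal or are joined by two edge-disjoint paths. This is an equivalence relation. A set is linked if any two of its nodes are. A *solution* of $(G,R)$ is the edge set of a connected spanning subgraph in which $R$ is linked.

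Let $P(G,R)$ be the polytope given by $0\le x\le 1$ and the *partition inequalities*

$$x(\delta(\pi))\ \ge\ |\pi|-1+[\pi\text{ splits }R]. \tag{2.1}$$

The cut inequalities are those with $|\pi|=2$. The integer points of $P(G,R)$ are the incidence vectors $\chi^F$ of the solutions. The instance $(G,R)$ is *exact* if $P(G,R)$ is their convex hull, which we denote by $Q(G,R)$. Both polytopes may be empty.

Supersets of solutions are solutions. Hence $x\in[0,1]^E$ lies in $Q(G,R)$ if and only if there is a random solution $F$ with $\Pr[e\in F]\le x(e)$ for all $e$.

Our first lemma is an application of Frank's results on orientations and on directed covers [9,10].

**Lemma 2.1.** *If $|R|\le 2$, then $(G,R)$ is exact.*

**Proof.** Choose a node $s$, in $R$ if $R\neq\emptyset$. Put $h(S)=1+[S\cap R\ne\emptyset]$ for nonempty $S\subseteq V\setminus\{s\}$. This function is modular on intersecting pairs. Let $x\in P(G,R)$, and replace each edge $e$ by two opposite arcs $e',e''$. We claim that there is $y\ge0$ with $y(e')+y(e'')=x(e)$ such that the arcs entering each such $S$ have total value at least $h(S)$.

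By Farkas' lemma, it suffices to prove, for every finite multiset $\mathcal F$ of such sets, that

$$\sum_{S\in\mathcal F}h(S)\le\sum_{e\in E}x(e)\max\{n(e'),n(e'')\},$$

where $n(a)$ counts the members of $\mathcal F$ entered by $a$. Replacing two intersecting sets by their intersection and union preserves the left side and increases no $n(a)$. So we may assume that $\mathcal F$ is laminar.

Divide $\mathcal F$ into layers by depth, giving equal sets consecutive depths. Each layer, together with the remaining nodes, is a partition $\pi_j$ of $V$. An edge $e$ lies in exactly $\max\{n(e'),n(e'')\}$ of the sets $\delta(\pi_j)$. The required inequality is thus the sum of (2.1) over the layers.

Frank [9] proved that, for an integer supermodular function $h$ on an intersecting family, the vectors $0\le y\le1$ that put value at least $h(S)$ on the arcs entering each member $S$ form an integral polytope. So $y$ is a convex combination of arc sets covering $h$. The edges underlying such an arc set form a solution, and hence $x\in Q(G,R)$. □

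When two nodes are identified, the edges between them are dropped, and the new node is special if either of them was.

**Lemma 2.2.** *Exactness is preserved by deleting an edge. It is also preserved by identifying adjacent nodes $v,v'$ if they are joined by at least two edges, or if $v$ is ordinary and has degree at most two.*

**Proof.** Deleting $e$ gives the face $x(e)=0$. For an identification, take a point of the new polytope and extend it by the value 1 on the edges between $v$ and $v'$. Inequality (2.1) is inherited when $\pi(v)=\pi(v')$. Suppose these classes differ.

If there are two edges $vv'$, merge the two classes. The left side of (2.1) falls by at least 2 and the right side by at most 2. Otherwise move $v$ into $\pi(v')$. If $\{v\}$ was a class, the left side falls by at least 1 and the right side by 1. If not, the left side does not increase and the right side is unchanged.

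So the extended point is in $P(G,R)$. It is a convex combination of solutions, and these remain solutions after the identification. □

**Lemma 2.3.** *If $z\notin R$ and $R$ is not linked in $G-z$, then $P(G,R)=P(G,R\cup\{z\})$.*

**Proof.** Divide $V\setminus\{z\}$ into sets $S_1,S_2$, both meeting $R$, with at most one edge between them. Let $x\in P(G,R)$, and let $\pi$ be a partition in which $R$ lies in one class and $z$ in another. We must show that $x(\delta(\pi))\ge|\pi|$.

Let $\pi_i$ consist of the nonempty sets $C\cap S_i$ with $C\in\pi$ and $z\notin C$, together with one class containing all other nodes. Both $\pi_1$ and $\pi_2$ split $R$. The class containing $R$ contributes to both, so $|\pi_1|+|\pi_2|\ge|\pi|+2$. Every edge other than the possible edge between $S_1$ and $S_2$ is counted as often in $\delta(\pi_1)$ and $\delta(\pi_2)$ together as in $\delta(\pi)$. Therefore

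$$x(\delta(\pi))\ge x(\delta(\pi_1))+x(\delta(\pi_2))-2\ge|\pi|. \qquad □$$

## 3. Minors and bad pairs

From now on $G$ is connected. A *minor* of $(G,R)$ is obtained by partitioning $V$ into connected sets, contracting each set, and deleting edges. A node of the minor is special if its set meets $R$.

A *special $K_4$* is a $K_4$ with at least three special nodes. To obtain one as a minor, it is enough to find four disjoint, connected, pairwise adjacent sets of which three meet $R$, since these can be extended to cover $V$.

A special $K_4$ is not exact, as the point behind the odd wheel inequalities [15] shows. Give value $1/2$ to the edges of a triangle of special nodes and value 1 to the other edges. All cuts have value at least 2, so (2.1) holds. But every solution contains at least two edges of the triangle.

A *frame* is a set $X$ with $R\subseteq X\subseteq V$ such that each component of $G-X$ has at most two neighbours. Its *torso* $G_X$ is the simple graph on $X$ in which two nodes are adjacent if they are adjacent in $G$ or are neighbours of a common component of $G-X$.

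**Lemma 3.1.** *Let $|R|\ge3$. Then $(G,R)$ has no special $K_4$ minor if and only if some frame has a torso with no $K_4$ minor. Such a frame can be found in polynomial time when it exists.*

**Proof.** Let $X$ be a frame, and suppose that $W_1,\dots,W_4$ give a special $K_4$, with the first three meeting $R$. If $W_4$ lay in a component of $G-X$, each of the other three sets would contain a neighbour of that component, which is impossible. So all four sets meet $X$, and their intersections with $X$ give a $K_4$ minor of $G_X$.

Conversely, start with $X=V$. As long as deleting at most two nodes from $G_X$ leaves a component disjoint from $R$, remove that component from $X$. The set $X$ remains a frame, and $(G_X,R)$ is a minor of $(G,R)$. Suppose that the final torso has a $K_4$ minor.

By the standard decomposition along cutsets of at most two nodes [4], there is $Y\subseteq X$ with $|Y|\ge4$ such that every component of $G_X-Y$ has at most two neighbours and the torso $J$ on $Y$ is 3-connected. By the stopping rule and Menger's theorem, $G_X$ contains three disjoint paths from $R$ to $Y$. Contract them onto their ends in $Y$, and contract the other nodes outside $Y$ into adjacent sets. This gives $J$ as a minor with three special nodes $a,b,c$.

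Take three internally disjoint $a$–$b$ paths in $J$, one of them being the edge $ab$ if it exists. Partition the connected graph $J-\{a,b\}$ into connected sets $W_1,W_2,W_3$, each containing the interior of one path, with $W_3=\emptyset$ if $ab$ is an edge. We may assume that $c\in W_1$ and that $W_1$ is adjacent to $W_2$. Then $\{a\}\cup W_3$, $\{b\}$, $W_1$, $W_2$ give a special $K_4$. □

We now define the second obstruction. Let $u,w$ be distinct nodes and let $K$ be a component of $G-\{u,w\}$. We say that $K$ *leans on* $w$ if there is $F\subseteq E$ such that

- $d_F(T)\ge2$ for every $T\subseteq K$ that meets $R$, and
- some special node of $K$ is not linked to $u$ in $F-w$.

In other words, $F$ gives every special node of $K$ two edge-disjoint paths to $\{u,w\}$, but some such node does not have two to $u$ that avoid $w$. A leaning component contains a special node and a neighbour of $w$.

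The ordered pair $(u,w)$ is **bad** if $w$ is ordinary, $R$ is linked in $G-w$, and at least three components of $G-\{u,w\}$ lean on $w$. For example, $(u,w)$ is bad in $\Theta$ when $t_1,t_2,t_3$ are special and $w$ is ordinary.

We shall often use the following observation. If $R$ is linked in $G-w$ and two components of $G-\{u,w\}$ meet $R$, then every special node is linked to $u$ in $G-w$.

**Lemma 3.2.** *Suppose that $(G,R)$ has no special $K_4$ minor, that $w$ is ordinary, and that $R$ is linked in $G-w$. Let $K$ and $K'$ be distinct components of $G-\{u,w\}$ leaning on $w$. Then there are a connected spanning subgraph $H$ of $G[K\cup\{u\}]$, a further edge $e$ of $G[K\cup\{u\}]$, a set $T\subseteq K$ meeting $R$, and an edge $f$ from $T$ to $w$, such that*

(i) *$d_H(T)=1$;*

(ii) *all special nodes of $K$ are linked to $u$ in $H+e$;*

(iii) *every bridge of $H$ that separates a special node from $u$ also separates $T$ from $u$.*

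**Proof.** Let $F$ show that $K$ leans on $w$. Extend the part of $F$ in $G[K\cup\{u\}]$ to a maximal edge set $H$ of this graph in which some special node of $K$ is not linked to $u$. By the observation, some edge $e$ is missing from $H$, and by maximality it satisfies (ii). Moreover $H$ is connected, because an edge joining two components creates no linked pair.

For each bridge of $H$ separating a special node from $u$, call the side not containing $u$ a *tail*. Tails exist and form a laminar family. By (ii), the edge $e$ leaves every tail. By the choice of $F$, every tail has an edge to $w$.

Suppose that two tails $T_1,T_2$ are disjoint. Then $e$ joins them. Let $U$ be the component of $G-w-T_1-T_2$ containing $u$. It contains $K'$ and the outer ends of the two bridges. So $U,T_1,T_2,\{w\}$ give a special $K_4$, a contradiction. Hence the tails form a chain, and we take $T$ to be the smallest. □

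**Lemma 3.3.** *If $(G,R)$ has a bad pair and no special $K_4$ minor, then it is not exact.*

**Proof.** Let $K_1,K_2,K_3$ lean on $w$, and take $H_i,e_i,T_i,f_i$ from Lemma 3.2. The components of $G-w$ that do not contain $u$ have no special node. By Lemma 2.2 we may remove them, by deleting edges and then contracting leaves. So assume that $G-w$ is connected.

Let $H$ consist of $H_1,H_2,H_3$ and all edges of $G-w$ with no end in any $K_i$. Then $H$ is a connected spanning subgraph of $G-w$, and $D=H+e_1+e_2+e_3$ is a solution of $(G-w,R)$. For $\{i,j,k\}=\{1,2,3\}$, the set $F_k=H+e_k+f_i+f_j$ is a solution of $(G,R)$. Indeed, by (iii), the relevant bridges of $H_i$ and $H_j$ lie on a cycle through $f_i$ and $f_j$. Put

$$x=\chi^H+\tfrac12\chi^{\{e_1,e_2,e_3,f_1,f_2,f_3\}}=\tfrac14\left(\chi^{F_1}+\chi^{F_2}+\chi^{F_3}+\chi^{D}\right).$$

If $\{w\}$ is not a class of $\pi$, all four sets on the right satisfy (2.1). If $\{w\}$ is a class, let $\pi'$ be the partition formed by the other classes. Then

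$$x(\delta(\pi))=\tfrac32+\tfrac12\big(|H\cap\delta(\pi')|+|D\cap\delta(\pi')|\big)\ge|\pi|-\tfrac12+\tfrac12[\pi\text{ splits }R].$$

Thus $x\in P(G,R)$.

Now let $F$ be a solution containing $H$ and contained in the support of $x$. By (i), it contains $e_i$ or $f_i$ for each $i$. It contains some $f_i$. If it contains only one, then $w$ is a leaf, and $F$ must contain all three $e_i$. Consequently

$$|F\cap\{e_1,e_2,e_3\}|+2\,|F\cap\{f_1,f_2,f_3\}|\ge5 .$$

The corresponding value for $x$ is $9/2$, so $x\notin Q(G,R)$. □

**Lemma 3.4.** *Let $R\ne\emptyset$, $R'=R\cup\{z\}$, and suppose that $(G,R)$ and $(G,R')$ have the same solutions. Then every bad pair for $R'$ is bad for $R$.*

**Proof.** Let $(u,w)$ be bad for $R'$. Suppose that a set $F$ shows that $K$ leans on $w$ for $R'$, while $K$ does not lean on $w$ for $R$. Then $z\in K$, and in $F-w$ all nodes of $R\cap K$ are linked to $u$ but $z$ is not.

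Take the part of $F$ in $G[K\cup\{u\}]$ together with all edges of $G-w$ having no end in $K$. Make this set connected and spanning by repeatedly adding an edge between two components. The result is a solution for $R$ but not for $R'$, a contradiction. □

## 4. Rounding in two-terminal networks

Throughout this section, fix $x\in P(G,R)$.

A *network* is a subgraph $N$ of $G$ with two distinguished nodes $u,w$, its *poles*. We require that $N$ contain all edges of $G$ incident with its other nodes, the *inner* nodes, and that some special node of $G$ not be an inner node of $N$. A network with no special inner node is an *atom*. Put $R_N=R\cap V(N)$. Cuts and partitions of a network are taken within that network.

A partition $\pi$ of $V(N)$ is *closed* if $\pi(u)=\pi(w)$, and *open* otherwise. Adding all nodes outside $N$ to $\pi(u)$, we obtain

$$x(\delta(\pi))\ge|\pi|-1+[R_N\not\subseteq\pi(u)]\qquad\text{for closed }\pi. \tag{4.1}$$

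For open $\pi$, put $\operatorname{val}(\pi)=x(\delta(\pi))-|\pi|+2$. Merging the classes of the poles and applying (4.1) shows that $\operatorname{val}(\pi)\ge0$. We associate three numbers with $N$, the minima being over open partitions:

$$\mu=\min\operatorname{val}(\pi),\qquad \alpha=\min\{\operatorname{val}(\pi)+[R_N\subseteq\pi(u)]\},\qquad \beta=\min\{\operatorname{val}(\pi)+[R_N\subseteq\pi(w)]\}.$$

Both $\alpha$ and $\beta$ lie in $[\mu,\mu+1]$. If $R_N=\emptyset$, both equal $\mu+1$. Otherwise the smaller one equals $\mu$.

We round these numbers with a common threshold, as in systematic sampling. Let $\theta$ be uniform modulo 1, and put $\langle a\rangle_\theta=\lfloor\theta+a\rfloor-\lfloor\theta\rfloor$. This is $\lfloor a\rfloor$ or $\lceil a\rceil$, has mean $a$, and is nondecreasing in $a$. Outside a null set, which we ignore,

$$\langle a\rangle_\theta+\langle c\rangle_{\theta+a}=\langle a+c\rangle_\theta,\qquad \langle a\rangle_{-\theta-a}=\langle a\rangle_\theta, \tag{4.2}$$

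$$\langle a\rangle_\theta+\langle c\rangle_{-\theta}\ge2\quad\text{if }a+c\ge2. \tag{4.3}$$

The last inequality follows from $\langle c\rangle_{-\theta}=-\langle -c\rangle_\theta$.

A *rounding* of $N$ is a random triple $(F,A,B)$ in which $F\subseteq E(N)$, $\Pr[e\in F]\le x(e)$ for all $e$, and $(A,B)$ is distributed as $(\langle\alpha\rangle_\theta,\langle\beta\rangle_\theta)$. Calling $S\subseteq V(N)$ *thin* if $d_F(S)\le1$, we also require that every outcome satisfy the following.

(R1) $d_F(S)\ge1+[S\cap R\ne\emptyset]$ for every nonempty set $S$ of inner nodes.

(R2) $d_F(S)+[S\cap R=\emptyset]\ge A$ for every thin $S$ containing $w$ but not $u$.

(R3) $d_F(S)+[S\cap R=\emptyset]\ge B$ for every thin $S$ containing $u$ but not $w$.

To *draw the rounding at* $\theta$ means to draw $F$ conditionally on $(A,B)=(\langle\alpha\rangle_\theta,\langle\beta\rangle_\theta)$. We then put $M=\langle\mu\rangle_\theta$, so that $M\le A,B\le M+1$. We also have

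(R4) $d_F(S)\ge M$ for every thin $S$ containing exactly one pole.

Indeed, if $R_N=\emptyset$ then $A=B=M+1$. Otherwise apply (R2) or (R3) to whichever of $S$ and its complement meets $R$.

**Lemma 4.1.** *A network has a rounding if it is an atom, or if $x$ is fractional on at most one of its edges.*

**Proof.** In the second case, let $F=\{e:\langle x(e)\rangle_\theta=1\}$. Then $d_F(S)=\langle x(\delta(S))\rangle_\theta$ for all $S$. So (R1)–(R3) follow from (4.1) and the definitions of $\alpha$ and $\beta$.

For an atom, put $c=\min\{\mu,2\}$. Add two new edges $uw$, with values in $[0,1]$ that sum to $2-c$ and of which at most one is fractional. By (4.1) and the definition of $\mu$, the extended vector belongs to the polytope of the enlarged graph with special set $\{u,w\}$. By Lemma 2.1, it is the mean of a random solution.

If this solution uses $j$ new edges, then $2-j$ is distributed as $\langle c\rangle_\theta$. Couple the solution with $\theta$ so that these are equal, and delete the new edges. The remaining set $F$ satisfies (R1), and $d_F(S)\ge\min\{2,\langle\mu\rangle_\theta\}$ whenever $S$ separates the poles. In an atom, $\alpha=\mu+[w\notin R]$ and $\beta=\mu+[u\notin R]$. This gives (R2) and (R3). □

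In the next two lemmas, $N$ is composed of edge-disjoint networks $N_1,N_2$ that have roundings, and an index $i$ refers to $N_i$. In particular $R_i=R\cap V(N_i)$ and $S_i=S\cap V(N_i)$. We draw the rounding of $N_i$ at a point $\theta_i$ of the form $\pm\theta+\text{constant}$, and put

$$F=F_1\cup F_2,\qquad A=\langle\alpha\rangle_\theta,\qquad B=\langle\beta\rangle_\theta.$$

Since each $\theta_i$ is uniform, the edge probabilities are as required. If $S$ is thin, so are $S_1$ and $S_2$.

**Lemma 4.2.** *If $N$ is the series composition of $N_1$ and $N_2$, then $N$ has a rounding.*

**Proof.** Let $N_1$ have poles $u,m$ and let $N_2$ have poles $m,w$, in this order. By Lemma 4.1 and symmetry, we may assume that $R_1\ne\emptyset$.

We first derive inequalities between the parameters. An open partition of one $N_i$ extends to $N$ by putting all of the other network in the class of $m$. This gives

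$$\alpha\le\alpha_1,\quad\beta\le\beta_1,\quad\alpha\le\alpha_2,\quad\beta\le\mu_2,\qquad\text{and }\alpha\le\mu_1\text{ if }R_2\ne\emptyset. \tag{4.4}$$

Gluing open partitions $\pi_1,\pi_2$ at $m$ gives an open partition of value $\operatorname{val}(\pi_1)+\operatorname{val}(\pi_2)-1$. Hence

$$\alpha\le\alpha_1+\mu_2-1,\quad\beta\le\mu_1+\mu_2-1,\qquad\text{and }\alpha\le\mu_1+\mu_2-1\text{ if }R_2\ne\emptyset. \tag{4.5}$$

If we also merge the classes of $u$ and $w$, then (4.1) yields

$$\operatorname{val}(\pi_1)+\operatorname{val}(\pi_2)\ge1+[R_1\not\subseteq\pi_1(u)\text{ or }R_2\not\subseteq\pi_2(w)].$$

Therefore

$$\alpha_1+\mu_2\ge2,\qquad\mu_1+\beta_2\ge2. \tag{4.6}$$

We claim that it suffices to arrange the following.

(a) $A\le A_1$ and $B\le B_1$; also $A\le M_1$ if $R_2\neq\emptyset$.

(b) $A\le A_2$ and $B\le M_2$.

(c) $A_1+M_2\ge2$; also $M_1+B_2\ge2$ if $R_2\ne\emptyset$.

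Property (R1) is inherited for sets that do not contain $m$. For a thin set $S$ of inner nodes containing $m$, condition (c) gives $d_F(S)+[S_1\cap R=\emptyset]\ge2$. It gives the same for $S_2$ when $R_2\ne\emptyset$. So $d_F(S)=1$ and $S$ misses $R$, proving (R1).

For (R2), let $S$ be thin, with $w\in S$ and $u\notin S$. If $m\notin S$, then $S_1$ misses $R$ by (R1), and we use $A\le A_2$. If $m\in S$, then (R1) applied to $V(N_2)\setminus S$ gives $R_2\subseteq S$. We then use $A\le M_1$ or $A\le A_1$, according as $R_2$ is nonempty or empty. The same argument proves (R3) from $B\le B_1$ and $B\le M_2$. This proves the claim.

*Case 1:* $R_2\ne\emptyset$. By symmetry assume that $\mu_1\le\mu_2$. Put $C=\max\{A,B\}$, so that $C+1\le\langle\mu_1+\mu_2\rangle_\theta$ by (4.5).

By (4.4), condition (a) holds if $\theta_1=\theta$, and (b) holds if $\theta_2=\theta$. They also hold if $M_1\ge C$ and $M_2\ge C$, respectively. Condition (c) holds if $M_1+M_2\ge2$. By (4.3) and (4.6), it also holds if $\theta_2=-\theta_1$. The following choices, justified by (4.2), cover all possibilities.

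| Range | $(\theta_1,\theta_2)$ | Consequence |
|---|---|---|
| $\mu_1\ge1$ | $(\theta,\theta)$ | $M_1,M_2\ge1$ |
| $\mu_1<1$, $\mu_1+\mu_2\ge2$ | $(\theta,\theta+\mu_1)$ | $M_1+M_2\ge\max\{2,C+1\}$ and $M_1\le1$ |
| $\mu_2\ge1$, $\mu_1+\mu_2<2$ | $(\theta,-\theta)$ | $M_2\ge1\ge C$ |
| $\mu_2<1$ | $(\theta+\mu_2,-\theta-\mu_2)$ | $M_1+M_2\ge C+1$ and $M_1,M_2\le1$ |

*Case 2:* $R_2=\emptyset$. Now $A_2=M_2+1$ and $A\le B+1$, so (b) reduces to $B\le M_2$. Again (a) holds if $\theta_1=\theta$, and (b) holds if $\theta_2=\theta$. By (4.5), we have $\beta+1\le\min\{\alpha_1,\beta_1\}+\mu_2$. Using also (4.2), (4.5) and (4.6), we obtain the following choices.

| Range | $(\theta_1,\theta_2)$ | Consequence |
|---|---|---|
| $\alpha_1,\mu_2\ge1$ | $(\theta,\theta)$ | $A_1,M_2\ge1$ |
| $\alpha_1<1$ | $(\theta,\theta+\alpha_1)$ | $A_1+M_2\ge\max\{2,B+1\}$ and $A_1\le1$ |
| $\mu_2<1$ | $(\theta+\mu_2,\theta)$ | $A_1+M_2\ge\max\{2,A+1\}$, $B_1+M_2\ge B+1$ and $M_2\le1$ |

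In every row of both tables, (a)–(c) follow. □

A *half rounding* is a random pair $(F,A)$ satisfying all requirements of a rounding that do not involve $B$.

**Lemma 4.3.** *Let $N$ be the parallel composition of $N_1$ and $N_2$. Either $N$ has a rounding or, after possibly exchanging the poles, all of the following hold:*

(i) *$w$ is ordinary and $\alpha>\max\{1,\mu\}$;*

(ii) *each $N_i$ contains a component of $G-\{u,w\}$ that leans on $w$;*

(iii) *$N$ has a half rounding.*

**Proof.** We may assume that $R_N\ne\emptyset$. Gluing open partitions at both poles adds their values, so

$$\mu\le\mu_1+\mu_2,\qquad\alpha\le\min\{\alpha_1+\mu_2,\ \mu_1+\alpha_2\}.$$

Exchange the poles if necessary so that $\beta=\mu$, and put $\varepsilon=\alpha-\mu_1-\mu_2$. Then $\varepsilon\le1$ and $\alpha_i\ge\mu_i+\varepsilon$. Property (R1) is inherited for any choice of the $\theta_i$.

First take $(\theta_1,\theta_2)=(\theta,\theta+\mu_1)$. A thin set separating the poles has at least $M_1+M_2=\langle\mu_1+\mu_2\rangle_\theta$ edges of $F$ in its cut. This proves (R3). It also proves (R2) if $\varepsilon\le0$ or if $S\cap R=\emptyset$. If $S$ meets $R_2$, then (R2) follows from

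$$d_F(S)\ge M_1+A_2=\langle\mu_1+\alpha_2\rangle_\theta\ge A.$$

So this choice can fail only if $\varepsilon>0$ and a thin set containing $w$ but not $u$ contains a special inner node of $N_1$. By (R1), the component of $G-\{u,w\}$ containing that node then leans on $w$.

The same argument applies with the indices exchanged. We may therefore assume (ii) and $\varepsilon>0$. Then $\alpha>\mu$, which forces $w$ to be ordinary.

Now take $(\theta_1,\theta_2)=(\theta,-\theta-\alpha)$, and put $D=\langle\varepsilon\rangle_{\theta+\mu_1}\in\{0,1\}$. By (4.2),

$$A=M_1+D+M_2,\qquad A_1\ge M_1+D,\qquad A_2\ge D+M_2.$$

Thus each of $M_1+M_2+1$, $A_1+M_2$ and $M_1+A_2$ is at least $A$. These bounds prove (R2) when $S$ misses $R$, meets $R_1$, or meets $R_2$, respectively. We have obtained a half rounding.

Finally, suppose that $\alpha\le1$. Then $0\le M_1+M_2\le A\le1$, and $M_1+M_2$ has mean at least $\beta$. Replace $B$ by a 0–1 random variable of mean $\beta$ that is at most $M_1+M_2$. The pair $(A,B)$ has the required distribution, and (R3) holds by (R4). So $N$ has a rounding in this case. □

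## 5. Characterization of exact instances

**Theorem 5.1.** *Let $G$ be connected and suppose that $(G,R)$ has no special $K_4$ minor. Then $(G,R)$ is exact if and only if it has no bad pair.*

**Proof.** Necessity is Lemma 3.3. For sufficiency, we may assume by Lemma 2.1 that $|R|\ge3$. Let $X$ be a frame whose torso has no $K_4$ minor. We shall use only that no bad pair has both nodes in $X$.

As long as some $z\in X\setminus R$ is such that $R$ is not linked in $G-z$, add $z$ to $R$. By Lemmas 2.3, 3.1 and 3.4, this changes neither the polytope nor our hypotheses. Hence we may assume that

$$R\text{ is linked in }G-z\text{ for every ordinary }z\in X. \tag{5.1}$$

The torso is a spanning subgraph of a 2-tree. A 2-tree can be built from its edges by series and parallel compositions, with the ends of any prescribed edge as the final poles [4,6]. Choose an edge incident with a special node $\rho$.

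Assign every edge of $G[X]$ to the corresponding edge of the 2-tree. Assign every component of $G-X$, with its incident edges, to an edge of the 2-tree containing its neighbours. In this way $G$ is built from atoms, possibly without edges, by series and parallel compositions. All poles belong to $X$, and $\rho$ is never an inner node.

Suppose that $(G,R)$ is not exact. Choose $x\in P(G,R)\setminus Q(G,R)$ with as few fractional coordinates as possible.

For the final network $G$, with $u=\rho$, inequalities (2.1) give $\alpha\ge2$. If this network had a rounding, (R1) and (R2) would make $F$ a solution, and $x$ would belong to $Q(G,R)$. So some network of the construction has no rounding. Let $N$ be the first one.

By Lemmas 4.1 and 4.2, $N$ is a parallel composition and has at least two fractional edges. Thus (i)–(iii) of Lemma 4.3 hold. Let $K_1,K_2$ be the leaning components in (ii).

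Let $O$ be the complementary network. It has the same poles, all nodes that are not inner nodes of $N$, and all edges outside $N$. By (5.1), $R$ is linked in $G-w$. As $(u,w)$ is not bad, we conclude that

$$\text{no component of }G-\{u,w\}\text{ in }O\text{ leans on }w. \tag{5.2}$$

We shall replace $x$ on $N$ by a simpler vector, round the result, and then restore $N$.

*Step 1: every open partition $\pi_O$ of $O$ satisfies $\operatorname{val}(\pi_O)\ge2-\alpha$.*

Gluing $\pi_O$ to an open partition $\pi_N$ of $N$ gives a partition $\pi$ of $V$. By (2.1),

$$\operatorname{val}(\pi_N)+\operatorname{val}(\pi_O)\ge1+[\pi\text{ splits }R].$$

Both $R_N$ and $R_O$ are nonempty. If $R_O\subseteq\pi_O(u)$, choose $\pi_N$ attaining $\alpha$, and the claim follows. Otherwise choose $\pi_N$ attaining $\mu$. Since $\mu<\alpha$, we have $R_N\subseteq\pi_N(u)$. So $\pi$ splits $R$, and $\operatorname{val}(\pi_O)\ge2-\mu>2-\alpha$.

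*Step 2: a point with fewer fractional coordinates.*

Apply Lemma 3.2 to $K_1$, obtaining $H$, $T$ and an edge $f_1$ from $T$ to $w$. Let $f_2$ be an edge from $K_2$ to $w$. Let $G_0$ be the component of $G-w$ containing $u$.

Let $L$ consist of $H$, the edge $f_1$, and all edges of $N$ that have no end in $K_1$ and do not join $w$ to $G_0$. Then $L$ is a connected spanning subgraph of $N$, and $f_1$ is a bridge of $L$ separating the poles.

If the poles are identified, all special nodes of $N$ become linked to the resulting node in $L$. For nodes in $K_1$ this follows from Lemma 3.2(iii). The others are already linked to $u$. Hence $\chi^L$ satisfies (4.1). Moreover, the poles are linked in $L+f_2$.

Put $\lambda=\min\{\alpha,2\}-1$. Define $x'$ to equal $x$ on $O$ and

$$(1-\lambda)\chi^L+\lambda\chi^{L+f_2}$$

on $N$. We check that $x'\in P(G,R)$. Let $\pi$ be a partition of $V$, with restrictions $\pi_N$ and $\pi_O$.

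If $\pi(u)=\pi(w)$, then (2.1) follows by adding (4.1) for $\pi_N$ and $\pi_O$. Otherwise $\pi_N$ has value at least 1 for $\chi^L$ and at least 2 for $\chi^{L+f_2}$. By Step 1,

$$x'(\delta(\pi))-|\pi|+2\ge(1+\lambda)+\max\{0,2-\alpha\}=2.$$

So $x'\in P(G,R)$. It has fewer fractional coordinates than $x$, and is therefore the mean of a random solution $F'$.

*Step 3: restoring $N$.*

Put $F_O=F'\cap E(O)$. This set satisfies (R1) in $O$. By (5.2), every special inner node of $O$ is linked to $u$ in $F_O-w$.

With probability $1-\lambda$, the part of $F'$ in $N$ is $L$. In that event, the cut $\delta(T)$ separates special nodes and contains only two edges of $F'$, one of which is $f_1$. So $f_1$ lies on a cycle of $F'$. As it is a bridge of $L$, the set $F_O$ contains a $u$–$w$ path.

Let $(F,A)$ be a half rounding of $N$. Since $\alpha>1$, we have $A\ge1$ and $\Pr[A=1]=1-\lambda$. Couple it with $F'$ so that $F_O$ contains a $u$–$w$ path whenever $A=1$. We claim that $F^*=F\cup F_O$ satisfies

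$$d_{F^*}(S)\ge1+[S\cap R\ne\emptyset]\qquad\text{for all nonempty }S\subseteq V\setminus\{u\}.$$

If $w\notin S$, this follows from (R1) in $N$ and $O$. Suppose that $w\in S$. The claim is clear if $S$ contains a special inner node of $O$, or if $S\cap V(N)$ is not thin for $F$. In the remaining case, (R2) gives

$$d_F(S\cap V(N))+[S\cap R=\emptyset]\ge A.$$

Either $A\ge2$, or the path in $F_O$ supplies the missing edge. This proves the claim.

Thus $F^*$ is a random solution with edge probabilities at most $x$. This contradicts $x\notin Q(G,R)$. □

We can now characterize the graphs that are exact whatever the types.

**Theorem 5.2.** *Let $G$ be connected. The trivial, cut and partition inequalities describe the (1,2)-survivable network polytope of $G$ for every $r\in\{1,2\}^V$ if and only if $G$ contains no subdivision of $K_4$ or $\Theta$.*

**Proof.** Suppose that $G$ contains such a subdivision. Let $R$ consist of three branch nodes, namely $t_1,t_2,t_3$ in the case of $\Theta$. Delete edges until only the subdivision and trees attaching the other nodes remain. Contract the leaves and the subdividing nodes. We obtain a special $K_4$, or $\Theta$ with a bad pair. Neither is exact, so $(G,R)$ is not exact by Lemma 2.2.

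Conversely, suppose that $G$ has no subdivision of $K_4$, and hence no $K_4$ minor. If some $(G,R)$ is not exact, Theorem 5.1 gives a bad pair $(u,w)$ with leaning components $K_1,K_2,K_3$.

Each $K_i$ contains a special node linked to $u$ in $G-w$. Hence $G[K_i\cup\{u\}]$ contains a cycle through $u$. Since $K_i$ is connected and contains a neighbour of $w$, there is a path through $K_i$ from $w$ to this cycle. The three cycles and paths form a subdivision of $\Theta$. □

For instance, every connected series-parallel graph of maximum degree at most five is exact for all types.

We next fix the types and let the multiplicities vary. Equivalently, the bounds $x(e)\le1$ are replaced by arbitrary positive integer capacities.

**Theorem 5.3.** *Let $G$ be connected and $R\subseteq V$. The instance $(G',R)$ is exact for every graph $G'$ obtained from $G$ by adding parallel copies of edges if and only if $(G,R)$ has neither of the following minors:*

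(i) *$K_4$ with at least three special nodes;*

(ii) *$K_{2,3}$ in which the three nodes of degree two are special and at least one of the other two is ordinary.*

**Proof.** If one of these minors occurs, double every edge of $G$. All contractions defining the minor are then allowed by Lemma 2.2. Deleting edges afterwards gives a special $K_4$, or $\Theta$ with a bad pair. So the doubled instance is not exact.

Conversely, adding parallel edges creates neither minor. Suppose that (i) is absent and that some $(G',R)$ is not exact. By Theorem 5.1, it has a bad pair $(u,w)$ with leaning components $K_1,K_2,K_3$. Let $U$ be the node set of the component of $G'-w$ containing $u$, so that $R\subseteq U$. The five connected sets

$$K_1,\quad K_2,\quad K_3,\quad U\setminus(K_1\cup K_2\cup K_3),\quad V\setminus U$$

give minor (ii). □

In particular, the connected graphs that are exact for all types and all multiplicities are precisely the outerplanar graphs. The sufficiency in this corollary is due to Didi Biha et al. [3].

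**Theorem 5.4.** *For connected instances with no special $K_4$ minor, exactness can be decided in polynomial time. For general instances the problem is coNP-complete, even when $R=V$.*

**Proof.** For the first statement, assume that $|R|\ge3$ and find a frame $X$ as in Lemma 3.1. By the proof of Theorem 5.1, it suffices to look for bad pairs in $X$.

Delete every component of $G-X$ with one neighbour. Replace every component with two neighbours by $\min\{2,k\}$ parallel edges, where $k$ is the maximum number of edge-disjoint paths between these neighbours through the component. The bad pairs in $X$ are unchanged, since their definition involves only the existence of at most two edge-disjoint paths between nodes of $X$.

The new graph has treewidth at most two. The existence of a bad pair is expressible in monadic second-order logic with quantification over edge sets. By Courcelle's theorem [2], such a property can be tested in polynomial time on graphs of bounded treewidth.

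For general instances, a fractional extreme point together with $|E|$ independent tight inequalities certifies non-exactness. Its feasibility can be checked with the algorithm of [13]. So the problem is in coNP.

Ding et al. [5] proved that it is coNP-complete to decide, for a graph $J$, whether the polyhedron

$$\{y\ge0:\ y(\delta(v))\ge1\text{ for all }v\in V(J)\}$$

is integral. Adding the bounds $y\le1$ does not change the answer.

Form $G$ from $J$ by adding a node $z$ and, for every $v\in V(J)$, a path $zv'v$ through a new node $v'$. Make all nodes special. The partition inequalities then follow from the cut inequalities, and all new edges are forced to have value 1.

Consider a nonempty set not containing $z$. If it contains no node of $J$, or at least two, its cut contains two new edges. The sets containing exactly one node $v$ of $J$ impose precisely $y(\delta_J(v))\ge1$. Hence $(G,V(G))$ is exact if and only if the above polyhedron is integral. □

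Together with the separation algorithm of [13], Theorems 5.1–5.3 determine large classes on which the (1,2)-survivable network design problem is solved by a single linear program. We give no criterion for an individual instance that does contain a special $K_4$ minor, and Theorem 5.4 rules out a polynomial one unless P = NP. It remains open whether the non-exact instances of this kind can be described by a list of critical configurations, as in [7] for the case where all nodes are special.
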